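\documentclass[a4paper,11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\begin{document}
\title{Separable Lyapunov--Krasovskii Functionals and Diagonal Riccati Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diagonal Riccati stability of a pair $A,B$ gives the system $\dot x(t)=Ax(t)+Bx(t-\tau)$ a Lyapunov--Krasovskii functional with one summand for each coordinate. We ask how much is gained when the summands may be arbitrary Lipschitz functionals of the individual histories, defined only near zero and chosen with knowledge of the delay. For each $\tau>0$, we characterise the existence of such a functional, with negative definite derivative, by a condition on $6n$ real parameters, and show that it can always be taken to be quadratic. We then prove that its existence forces the pair $A-\frac{2}{\tau}I,\,B$ to be diagonally Riccati stable. The constant $2$ is sharp in every dimension. Under smoothness and power-type growth assumptions, corresponding results hold for generalised Lotka--Volterra systems.
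\end{abstract}

\section{Introduction and Preliminaries}
Let $A,B\in\R^{n\times n}$ and $\tau>0$ be given. The problem studied here is to decide when the stability of
\begin{equation}
\label{eq:lin}
\dot x(t)=Ax(t)+Bx(t-\tau)
\end{equation}
can be proved by a Lyapunov--Krasovskii functional of the form
\begin{equation}
\label{eq:sep}
V(\phi)=V_1(\phi_1)+\cdots+V_n(\phi_n),
\end{equation}
in which $V_j$ depends only on the history $\phi_j$ of the $j$th coordinate. No formula is prescribed for the $V_j$.

The question is prompted by the work of Aleksandrov and Mason \cite{AM}. They call the pair $A,B$ \emph{diagonally Riccati stable} if $A^TP+PA+Q+PBQ^{-1}B^TP$ is negative definite for some positive definite diagonal $P,Q$. By the Schur complement, this inequality says that
\begin{equation}
\label{eq:ric}
2x^TP(Ax+By)+x^TQx-y^TQy<0\quad\mbox{for all }(x,y)\neq0 .
\end{equation}
Such a pair admits the functional \eqref{eq:sep} with $V_j(\phi_j)=p_{jj}\phi_j(0)^2+q_{jj}\int_{-\tau}^0\phi_j(s)^2ds$. A nonlinear version of this functional is used in \cite{AM} to prove global stability of Lotka--Volterra models. When \eqref{eq:ric} has no diagonal solution, one may still hope to argue species by species, using absolute values, higher powers, multiple integrals or kernels tuned to the delay. We determine how far this can lead.

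Theorem \ref{thm:main} gives a necessary and sufficient condition for a functional \eqref{eq:sep}, in the sense defined below, to exist at a given delay. Theorem \ref{thm:two} shows that if one exists, then the pair $A-\frac2\tau I,\,B$ is diagonally Riccati stable. The shift $2/\tau$ is optimal, and it depends neither on $n$ nor on the size of $A$ and $B$. Lotka--Volterra systems are treated in Section \ref{sec:LV}, under extra hypotheses stated there.

Earlier work on diagonal Riccati stability concerns the solvability of the matrix inequality: for positive and cone-preserving systems in \cite{MAS,MAS2}, and for general pairs in \cite{AM,AMV}, which extend the theorem of Barker, Berman and Plemmons \cite{BBP}. The problem without the diagonal restriction was posed in \cite{VERR}, and a characterisation has recently been given in \cite{HUM}. The closest result to Theorem \ref{thm:main} that we know of is Theorem 3 of Meissen, Lessard, Arcak and Packard \cite{MLAP}; see also \cite{JN}. For networks of finite-dimensional linear systems, it identifies separable \emph{quadratic} storage functions with dissipativity of the subsystems. Here the subsystems are infinite-dimensional and the functional is not assumed to be quadratic. We are not aware of an earlier result that derives a Riccati inequality from separability alone.

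We next fix notation. We write $M\succ0$ ($M\succeq0$) if $M$ is symmetric and positive definite (semi-definite), and $Sym(m,\R)$ for the real symmetric $m\times m$ matrices. For $M\in Sym(m,\R)$ and $v\in\mathbb{C}^m$ we put $M[v]=M[v_1,\ldots,v_m]=v^*Mv$. The letter $i$ is reserved for the imaginary unit. Euclidean and $L^2$ norms are written $\|\cdot\|$. For continuous $\phi:[-\tau,0]\to\R^n$ we put $\|\phi\|_\tau=\max_{j,s}|\phi_j(s)|$, and $x_t$ denotes the history $s\mapsto x(t+s)$.

It is convenient to give the main definition for a system
\begin{equation}
\label{eq:non}
\dot x(t)=F(x(t),x(t-\tau)),
\end{equation}
where $F$ is $C^1$ near the origin and $F(0,0)=0$. If $x$ is the solution with $x_0=\phi$, let $\dot V(\phi)=\limsup_{t\downarrow0}(V(x_t)-V(\phi))/t$. A \emph{separable functional} for \eqref{eq:non} is a Lipschitz functional of the form \eqref{eq:sep}, defined on some ball $\|\phi\|_\tau<\rho$, such that $V(0)=0$ and
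\begin{equation}
\label{eq:LK}
V(\phi)\geq\chi_1(\|\phi(0)\|),\qquad \dot V(\phi)\leq-\chi_2(\|\phi(0)\|)
\end{equation}
for every $\phi$ in the ball. Here $\chi_1,\chi_2$ are continuous and strictly increasing, and vanish at $0$. By Krasovskii's theorem \cite{HALE}, the origin is then asymptotically stable.

For nonlinear systems we need one further notion. We say that $V$ has \emph{order} $k\geq1$ if its Lipschitz constant on the ball of radius $r$ is $O(r^{k-1})$ as $r\to0$, and one can take $\chi_2(s)=cs^k$ with $c>0$. If this holds for some $k$, then $V$ has \emph{finite order}.

We call \eqref{eq:lin} \emph{stable} if it is asymptotically stable. This is equivalent to exponential stability, and to $\det(sI-A-e^{-s\tau}B)$ having no zero with $\re s\geq0$ \cite{HALE}. The same terminology is used for complex coefficients. Any zero with $\re s\geq0$ satisfies $|s|\leq\|A\|+\|B\|$, so the argument principle yields the following standard fact.

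\begin{lemma}
\label{lem:hom}
Let the complex matrices $A_\lambda,B_\lambda$ depend continuously on $\lambda\in[0,1]$, and suppose that $\det(i\omega I-A_\lambda-e^{-i\omega\tau}B_\lambda)\neq0$ for all $\lambda$ and all $\omega\in\R$. If the corresponding system is stable for one $\lambda$, it is stable for every $\lambda$.
\end{lemma}

Finally, we recall the characterisation from \cite{AM}, in the refined form given in Theorem 2.1 of \cite{AMV}.

\begin{theorem}
\label{thm:AM}
The pair $A,B$ fails to be diagonally Riccati stable if and only if there is a non-zero
$$H=\begin{pmatrix}H_{11}&H_{12}\\H_{12}^T&H_{22}\end{pmatrix}\succeq0$$
in $Sym(2n,\R)$ such that $H_{11}$ and $H_{22}$ have the same diagonal and all diagonal entries of $AH_{11}+BH_{12}^T$ are nonnegative.
\end{theorem}

\section{Separable Functionals for a Given Delay}
\label{sec:main}
For $1\leq j\leq n$, let $E_j\in\R^{3\times2n}$ be the matrix of the map
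$$(x,y)\mapsto\big(x_j,\;y_j,\;(Ax+By)_j\big).$$
Along a solution of \eqref{eq:lin}, these three numbers are the value, the delayed value and the derivative of the $j$th coordinate. The same data for the function $e^{i\omega t}$ at $t=0$ form the vector
$$v_\omega=(1,\;e^{-i\omega\tau},\;i\omega)^T.$$
Let $\mathcal K_\tau\subset Sym(3,\R)$ be the closed convex cone generated by the matrices $\re(v_\omega v_\omega^*)$, $\omega\in\R$. Statement (ii) below is a delay-dependent counterpart of the test in Theorem \ref{thm:AM}.

\begin{theorem}
\label{thm:main}
For $A,B\in\R^{n\times n}$ and $\tau>0$, these four statements are equivalent.
\begin{itemize}
\item[(i)] The system \eqref{eq:lin} has a separable functional.
\item[(ii)] The system \eqref{eq:lin} is stable, and no non-zero $H\succeq0$ in $Sym(2n,\R)$ satisfies
\begin{equation}
\label{eq:H}
E_jHE_j^T\in\mathcal K_\tau,\qquad1\leq j\leq n.
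\end{equation}
\item[(iii)] There are $\alpha_j,\beta_j\in\R$, $\delta_j>0$ and $N_j\succ0$ in $Sym(2,\R)$, $1\leq j\leq n$, such that each scalar equation
\begin{equation}
\label{eq:scalar}
\dot z(t)=\alpha_jz(t)+\beta_jz(t-\tau)
\end{equation}
is stable,
\begin{equation}
\label{eq:freq}
N_j[1,e^{-i\omega\tau}]<\delta_j\,|i\omega-\alpha_j-\beta_je^{-i\omega\tau}|^2
\end{equation}
for all $j$ and all $\omega\in\R$, and
\begin{equation}
\label{eq:gain}
\sum_{j=1}^n\delta_j\,|(Ax+By)_j-\alpha_jx_j-\beta_jy_j|^2<\sum_{j=1}^nN_j[x_j,y_j]
\end{equation}
for all non-zero $(x,y)\in\R^{2n}$.
\item[(iv)] There are bounded quadratic forms $V_j$ on $C([-\tau,0],\R)$ and $c>0$ such that \eqref{eq:sep} satisfies, for all $\phi$,
$$V(\phi)\geq c\|\phi(0)\|^2,\qquad\dot V(\phi)\leq-c\big(\|\phi(0)\|^2+\|\phi(-\tau)\|^2\big).$$
\end{itemize}
\end{theorem}

The main step is the next lemma. From a matrix $H$ satisfying \eqref{eq:H}, we build a random function which nearly solves the equation at the single instant $t=0$, and each of whose coordinates is stationary. The coordinates need not be jointly stationary, but the mean of a functional \eqref{eq:sep} cannot detect this. The passage from vectors to scalars by averaging over directions is a classical device of Marcinkiewicz and Zygmund \cite{MZ}.

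\begin{lemma}
\label{lem:avg}
Let $V$ be a separable functional for \eqref{eq:non}, where $F(x,y)=Ax+By+o(\|x\|+\|y\|)$. Assume that $F$ is linear or that $V$ has finite order. Then no non-zero $H\succeq0$ satisfies \eqref{eq:H}.
\end{lemma}
\textbf{Proof:} Suppose that such an $H$ exists. Put $m=\max(2n,12)$ and write $H$ as the Gram matrix of vectors $X_1,\ldots,X_n,Y_1,\ldots,Y_n$ in $\R^m$. With
\begin{equation}
\label{eq:U}
U_j=\sum_{l=1}^n(a_{jl}X_l+b_{jl}Y_l),
\end{equation}
the Gram matrix of $(X_j,Y_j,U_j)$ is $E_jHE_j^T$. The first two diagonal entries of any matrix in $\mathcal K_\tau$ are equal, so $\|X_j\|=\|Y_j\|$. In particular, some $X_j$ is non-zero. After scaling $H$ we may assume that $\|X_j\|\leq1/2$ for all $j$.

Let $0<\varepsilon<1/2$. We claim that for each $j$ there is a curve $\gamma_j(t)=e^{t\Omega_j}\gamma_j(0)$ in $\R^m$, with $\Omega_j$ skew-symmetric, such that
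\begin{equation}
\label{eq:approx}
\|\gamma_j(0)-X_j\|<\varepsilon,\quad\|\gamma_j(-\tau)-Y_j\|<\varepsilon,\quad\|\dot\gamma_j(0)-U_j\|<\varepsilon .
\end{equation}
As $Sym(3,\R)$ has dimension $6$, Carath\'eodory's theorem shows that $E_jHE_j^T$ is the limit of a sequence of matrices of the form $\sum_{l=1}^6\mu_l^2\re(v_{\omega_l}v_{\omega_l}^*)$. Each of these is the Gram matrix of the triple $(\gamma(0),\gamma(-\tau),\dot\gamma(0))$ for the curve
$$\gamma(t)=(\mu_1e^{i\omega_1t},\ldots,\mu_6e^{i\omega_6t})\in\mathbb C^6=\R^{12}\subseteq\R^m .$$
The triples are bounded, so a subsequence converges to a triple with Gram matrix $E_jHE_j^T$. Some orthogonal matrix $O$ maps this limit to $(X_j,Y_j,U_j)$. Taking $\gamma_j=O\gamma$, with $\gamma$ far enough along the subsequence, proves the claim.

Let $\theta$ be uniformly distributed on the unit sphere of $\R^m$, and let $\E$ denote expectation. For small $r\in(0,\rho/2)$ define $z:\R\to\R^n$ by
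$$z_j(t)=r\langle\theta,\gamma_j(t)\rangle .$$
Then $\|z_t\|_\tau\leq r$ for all $t$. Moreover, $z_j(t+s)=r\langle e^{-t\Omega_j}\theta,\gamma_j(s)\rangle$, and $e^{-t\Omega_j}\theta$ is again uniformly distributed. Hence $\E V_j((z_j)_t)$ does not depend on $t$. Summing over $j$ gives
\begin{equation}
\label{eq:const}
\E V(z_t)=\E V(z_0)\quad\mbox{for all }t.
\end{equation}

Fix $\theta$, let $x$ be the solution of \eqref{eq:non} with $x_0=z_0$, and put $d=\dot z(0)-F(z(0),z(-\tau))$. Then $\|z_t-x_t\|_\tau\leq t\|d\|+o(t)$ as $t\downarrow0$. If $L(r)$ is the Lipschitz constant of $V$ on the ball of radius $2r$, it follows from \eqref{eq:LK} that
$$\limsup_{t\downarrow0}\frac{V(z_t)-V(z_0)}{t}\leq-\chi_2(\|z(0)\|)+L(r)\|d\| .$$
The quotients on the left are bounded in modulus by $rL(r)\max_j\|\dot\gamma_j(0)\|$, uniformly in $t$ and $\theta$. By \eqref{eq:const} they have mean zero. Fatou's lemma, applied along a sequence $t\downarrow0$, therefore gives
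$$\E\,\chi_2(\|z(0)\|)\leq L(r)\,\E\|d\| .$$
Let $X(\theta),Y(\theta)\in\R^n$ have components $\langle\theta,X_j\rangle$ and $\langle\theta,Y_j\rangle$. Keeping $r$ fixed and letting $\varepsilon\to0$, we obtain from \eqref{eq:U} and \eqref{eq:approx} that
$$\E\,\chi_2(r\|X(\theta)\|)\leq L(r)\,\E\big\|rAX(\theta)+rBY(\theta)-F(rX(\theta),rY(\theta))\big\| .$$
Since $X(\theta)\neq0$ almost surely, the left side is positive. If $F$ is linear, the right side is zero. If $V$ has order $k$, the left side is a fixed positive multiple of $r^k$, while the right side is $o(r^k)$ as $r\to0$. Either case gives a contradiction.

\vspace{5mm}

\noindent\textbf{Proof of Theorem \ref{thm:main}:} The implication $(iv)\Rightarrow(i)$ is immediate, and $(i)\Rightarrow(ii)$ follows from Krasovskii's theorem and Lemma \ref{lem:avg}.

\medskip
\emph{$(ii)\Rightarrow(iii)$}: As in \cite{AM,BBP}, we begin with a separation argument. By (ii), the compact convex set
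$$\{(E_1HE_1^T,\ldots,E_nHE_n^T)\mid H\succeq0,\ \trace H=1\}$$
does not meet the closed convex cone $\mathcal K_\tau\times\cdots\times\mathcal K_\tau$. So some linear functional $(G_1,\ldots,G_n)\mapsto\sum_j\trace(\Pi_jG_j)$, with $\Pi_j\in Sym(3,\R)$, is nonnegative on the cone and negative on the compact set. Evaluating it on the generators of the cone and on matrices $H$ of rank one, we find that
\begin{align}
\Pi_j[v_\omega]&\geq0&&\mbox{for all $j$ and all }\omega\in\R,\label{eq:Pi1}\\
\sum_{j=1}^n\Pi_j[x_j,y_j,(Ax+By)_j]&<0&&\mbox{for all }(x,y)\neq0.\label{eq:Pi2}
\end{align}
Adding $\varepsilon I$ to each $\Pi_j$, for small $\varepsilon>0$, preserves \eqref{eq:Pi2} and gives $\Pi_j[v_\omega]\geq\varepsilon(2+\omega^2)$. Letting $\omega\to\infty$, we see that the $(3,3)$ entry $\delta_j$ of $\Pi_j$ is then positive. Completing the square in the third variable yields real $\alpha_j,\beta_j$ and $N_j\in Sym(2,\R)$ with
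$$\Pi_j[x,y,u]=\delta_j|u-\alpha_jx-\beta_jy|^2-N_j[x,y],\qquad x,y,u\in\mathbb C.$$
This gives \eqref{eq:freq} and \eqref{eq:gain}. The left side of \eqref{eq:gain} is nonnegative, so every $N_j\succ0$.

It remains to show that the equations \eqref{eq:scalar} are stable. Let $A_0=\diag(\alpha_j)$ and $B_0=\diag(\beta_j)$, and put
$$A_\lambda=A_0+\lambda(A-A_0),\qquad B_\lambda=B_0+\lambda(B-B_0).$$
Suppose that $i\omega x=A_\lambda x+B_\lambda y$, where $\omega\in\R$, $\lambda\in[0,1]$, $0\neq x\in\mathbb C^n$ and $y=e^{-i\omega\tau}x$. Then
$$(i\omega-\alpha_j-\beta_je^{-i\omega\tau})x_j=\lambda\big((Ax+By)_j-\alpha_jx_j-\beta_jy_j\big)$$
for each $j$, and \eqref{eq:freq} implies that
$$\sum_jN_j[x_j,y_j]\leq\lambda^2\sum_j\delta_j|(Ax+By)_j-\alpha_jx_j-\beta_jy_j|^2 .$$
This contradicts \eqref{eq:gain}, which extends to complex vectors on taking real and imaginary parts. The system with $\lambda=1$ is stable, so by Lemma \ref{lem:hom} the system with $\lambda=0$ is stable too.

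\medskip
\emph{$(iii)\Rightarrow(iv)$}: We take $V_j$ to be an available storage in the sense of Willems \cite{WIL}; a related use of frequency conditions to construct functionals appears in \cite{SCH}. Fix $j$. For $\psi\in C([-\tau,0],\R)$ and $h\in L^2(0,\infty)$, let $z$ solve
$$\dot z(t)=\alpha_jz(t)+\beta_jz(t-\tau)+h(t),\qquad z_0=\psi .$$
As \eqref{eq:scalar} is stable, the function $t\mapsto N_j^{1/2}(z(t),z(t-\tau))^T$ equals $\Psi\psi+\Gamma h$, where $\Psi$ and $\Gamma$ are bounded linear operators into $L^2((0,\infty),\R^2)$. By Plancherel's theorem,
$$\|\Gamma\|^2\leq\sup_{\omega\in\R}\frac{N_j[1,e^{-i\omega\tau}]}{|i\omega-\alpha_j-\beta_je^{-i\omega\tau}|^2}<\delta_j .$$
The last inequality follows from \eqref{eq:freq}, because the quotient is continuous and tends to zero at infinity. Consequently
\begin{equation}
\label{eq:storage}
V_j(\psi):=\sup_h\big(\|\Psi\psi+\Gamma h\|^2-\delta_j\|h\|^2\big)=\big\langle\Psi\psi,(I-\delta_j^{-1}\Gamma\Gamma^*)^{-1}\Psi\psi\big\rangle
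\end{equation}
is a bounded quadratic form. For the solution with $h=0$ we have
$$\psi(0)^2=-2\int_0^\infty z(t)\big(\alpha_jz(t)+\beta_jz(t-\tau)\big)dt\leq C\|\Psi\psi\|^2\leq CV_j(\psi)$$
for some constant $C$, since $N_j\succ0$. This gives the lower bound in (iv).

Now let $z$ be any scalar function that is continuous on $[-\tau,t]$ and $C^1$ on $[0,t]$, and put $h(s)=\dot z(s)-\alpha_jz(s)-\beta_jz(s-\tau)$ for $0\leq s\leq t$. Restricting the supremum that defines $V_j(z_0)$ to inputs which agree with $h$ on $[0,t]$, we obtain
\begin{equation}
\label{eq:diss}
V_j(z_t)-V_j(z_0)\leq\int_0^t\big(\delta_jh(s)^2-N_j[z(s),z(s-\tau)]\big)ds .
\end{equation}
Apply this to the $j$th coordinate of a solution of \eqref{eq:lin} and sum over $j$. By \eqref{eq:gain}, the resulting integrand is a negative definite quadratic form in $(x(s),x(s-\tau))$. Dividing by $t$ and letting $t\downarrow0$ gives the bound on $\dot V$, and the theorem is proved.

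\vspace{5mm}

\textbf{Comment:} The proof also shows that a stable system \eqref{eq:lin} has a separable functional if and only if \eqref{eq:Pi1} and \eqref{eq:Pi2} have a solution. This is a convex problem in $6n$ real unknowns. It consists of one matrix inequality of size $2n$ and, for each $j$, a one-parameter family of scalar linear inequalities.

\section{Applications}
\label{sec:apps}
We give two direct consequences of Theorem \ref{thm:main}. The first concerns triangular pairs, whose diagonal Riccati stability was characterised in \cite{AM}.

\begin{proposition}
\label{prop:tri}
If $A$ and $B$ are both lower triangular, or both upper triangular, then \eqref{eq:lin} has a separable functional if and only if it is stable.
\end{proposition}
\textbf{Proof:} Only sufficiency needs proof. Reversing the order of the coordinates if necessary, we assume that $A,B$ are lower triangular. Take $\alpha_j=a_{jj}$ and $\beta_j=b_{jj}$. The characteristic function of \eqref{eq:lin} is the product of those of the equations \eqref{eq:scalar}, so these are stable. Hence there is $\mu>0$ with $|i\omega-\alpha_j-\beta_je^{-i\omega\tau}|^2>2\mu$ for all $j$ and $\omega$. For $0<\kappa\leq1$, the choices $\delta_j=\kappa^j$ and $N_j=\mu\kappa^jI$ then satisfy \eqref{eq:freq}. The left side of \eqref{eq:gain} becomes
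$$\sum_j\kappa^j\Big(\sum_{l<j}(a_{jl}x_l+b_{jl}y_l)\Big)^2\leq C\kappa\sum_l\kappa^l(x_l^2+y_l^2),$$
where $C$ does not depend on $\kappa$. Thus \eqref{eq:gain} holds once $C\kappa<\mu$.

\vspace{5mm}

The second consequence identifies the pairs that have a separable functional for at least one delay.

\begin{proposition}
\label{prop:small}
If \eqref{eq:lin} has a separable functional for some $\tau>0$, then $(A+B)^TP+P(A+B)$ is negative definite for some diagonal $P\succ0$. Conversely, if such a $P$ exists, then \eqref{eq:lin} has a separable functional for all sufficiently small $\tau>0$.
\end{proposition}
\textbf{Proof:} Assume statement (iii) of Theorem \ref{thm:main}. We have $\alpha_j+\beta_j<0$, since otherwise \eqref{eq:scalar} would have a nonnegative real characteristic root. At $\omega=0$, \eqref{eq:freq} reads $N_j[1,1]<\delta_j(\alpha_j+\beta_j)^2$. Put $y=x\neq0$ and $u=(A+B)x$ in \eqref{eq:gain}. Expanding the squares gives
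$$\sum_j\delta_j\big(u_j^2-2(\alpha_j+\beta_j)x_ju_j\big)<0 .$$
So $P=\diag(-\delta_j(\alpha_j+\beta_j))$ has the required property.

Conversely, given $P=\diag(p_j)$ and $\kappa>0$, define $\Pi_j$ by
$$\Pi_j[x,y,u]=2p_j\re(x\bar u)+\kappa\big(\tau^2|u|^2-|x-y|^2\big).$$
Then \eqref{eq:Pi1} holds, as $|1-e^{-i\omega\tau}|\leq|\omega|\tau$. The left side of \eqref{eq:Pi2} is
$$2x^TP(A+B)x-2x^TPB(x-y)-\kappa\|x-y\|^2+\kappa\tau^2\|Ax+By\|^2 .$$
This is negative definite if we first take $\kappa$ large and then $\tau$ small. Finally, \eqref{eq:lin} is stable for small $\tau$. Indeed, a characteristic root with $\re s\geq0$ would be an eigenvalue of $A+e^{-s\tau}B$, and as $|s|\leq\|A\|+\|B\|$, this matrix is close to the Hurwitz matrix $A+B$. The comment at the end of Section \ref{sec:main} now applies.

\section{Diagonal Riccati Stability -- A Closer Look}
\label{sec:two}
By Proposition \ref{prop:small}, separable functionals for short delays correspond to diagonal Lyapunov stability of $A+B$. We now show that they lead to diagonal Riccati stability as the delay grows, with an optimal bound that holds at every delay.

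\begin{theorem}
\label{thm:two}
If \eqref{eq:lin} has a separable functional, then the pair $A-\frac2\tau I,\,B$ is diagonally Riccati stable. For each $n\geq1$ and $\tau>0$, this statement becomes false when $2$ is replaced by any smaller constant.
\end{theorem}

The constant comes from the scalar equation with \emph{complex} coefficients. The stability region of that equation is known (see, for instance, \cite{KZ}), and we need only the following bound on it.

\begin{lemma}
\label{lem:W}
Let $a,b\in\mathbb C$. If $\dot z(t)=az(t)+bz(t-\tau)$ is stable, then $\re a+|b|<2/\tau$.
\end{lemma}
\textbf{Proof:} We use the description of the principal branch of the Lambert function in \cite[Section 4]{COR}: every complex number can be written as $we^w$, where $w=\xi+i\eta$ satisfies $|\eta|<\pi$ and $\xi\geq-\eta\cot\eta$. Here and below, values at $\eta=0$ are defined by continuity. Choose such a $w$ with $we^w=b\tau e^{-a\tau}$. Then $s=a+w/\tau$ satisfies $s=a+be^{-s\tau}$, so $\re s<0$. Hence $\tau\re a<-\xi$ and $\tau|b|=|w|e^{\tau\re s}\leq|w|$. Since $\sqrt{\xi^2+\eta^2}-\xi$ is non-increasing in $\xi$,
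$$\tau(\re a+|b|)<|w|-\xi\leq\frac{\eta}{\sin\eta}+\eta\cot\eta=\eta\cot\frac\eta2\leq2 .$$

\vspace{3mm}

\noindent\textbf{Proof of Theorem \ref{thm:two}:} Take the data provided by statement (iii) of Theorem \ref{thm:main}. Fix $j$ and write $\alpha=\alpha_j$, $\beta=\beta_j$, $N=N_j/\delta_j$. We shall find $p>0$ and $q\in\R$ such that
\begin{equation}
\label{eq:local}
2px\Big(u-\frac2\tau x\Big)+q(x^2-y^2)\leq(u-\alpha x-\beta y)^2-N[x,y]
\end{equation}
for all $x,y,u\in\R$.

For $|\zeta|=1$, the positive number $N[1,\zeta]$ is an affine function of $\sigma=\re\zeta$. Write it as $\nu(\sigma)^2$, with $\nu(\sigma)>0$ for $\sigma\in[-1,1]$. Choose real $c_0,c_1$ with $c_0\pm c_1=\nu(\pm1)$. Then
$$|c_0+c_1\zeta|^2=\nu(\sigma)^2,$$
because both sides are affine in $\sigma$ and they agree at $\sigma=\pm1$. For complex $\Delta$ with $|\Delta|\leq1$, consider the equation
$$\dot z(t)=(\alpha+\Delta c_0)z(t)+(\beta+\Delta c_1)z(t-\tau).$$
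By \eqref{eq:freq}, we have $|\Delta(c_0+c_1e^{-i\omega\tau})|<|i\omega-\alpha-\beta e^{-i\omega\tau}|$, so it has no imaginary characteristic root. It is stable for $\Delta=0$, and hence for all $|\Delta|\leq1$ by Lemma \ref{lem:hom}. Given $\zeta$, choose $\Delta$ of modulus one with $\Delta(c_0+c_1\zeta)=\nu(\sigma)$. Lemma \ref{lem:W} then shows that
\begin{align*}
\alpha+\beta\sigma+\nu(\sigma)&=\re\big(\alpha+\Delta c_0+(\beta+\Delta c_1)\zeta\big)\\
&\leq\re(\alpha+\Delta c_0)+|\beta+\Delta c_1|<\frac2\tau .
\end{align*}
In other words,
\begin{equation}
\label{eq:mu}
\mu(\sigma):=\frac2\tau-\alpha-\beta\sigma>\nu(\sigma)>0,\qquad-1\leq\sigma\leq1 .
\end{equation}

Next, put $\Phi(p,\sigma)=p^2-2p\mu(\sigma)+\nu(\sigma)^2$. For fixed $p$, this is affine in $\sigma$, and \eqref{eq:mu} gives $\Phi(\mu(\sigma),\sigma)<0$. Therefore the two closed sets
$$J_\pm=\{\sigma\in[-1,1]\mid\Phi(\mu(\sigma),\pm1)\leq0\}$$
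cover $[-1,1]$, and $\pm1\in J_\pm$. By connectedness they have a common point $\sigma_0$. Let $p=\mu(\sigma_0)>0$, and define $M\in Sym(2,\R)$ by
$$M[x,y]=N[x,y]+p^2x^2+2px\Big(\Big(\alpha-\frac2\tau\Big)x+\beta y\Big)+q(x^2-y^2),$$
where $q$ is chosen to make the two diagonal entries of $M$ equal. Then $(1,\pm1)^T$ are eigenvectors of $M$, and $M[1,\pm1]=\Phi(p,\pm1)\leq0$. So $M$ is negative semi-definite. The right side of \eqref{eq:local} minus its left side equals
$$(u-\alpha x-\beta y-px)^2-M[x,y]\geq0,$$
which establishes \eqref{eq:local}.

Denote the numbers just found by $p_j,q_j$, and set $P=\diag(\delta_jp_j)\succ0$ and $Q=\diag(\delta_jq_j)$. Evaluate \eqref{eq:local} at $(x_j,y_j,(Ax+By)_j)$, multiply by $\delta_j$ and sum over $j$. By \eqref{eq:gain},
$$2x^TP\Big(\Big(A-\frac2\tau I\Big)x+By\Big)+x^TQx-y^TQy<0\quad\mbox{for all }(x,y)\neq0 .$$
Taking $x=0$ shows that $Q\succ0$. This proves the first assertion.

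For the second, let $0<\kappa<1/2$ and take
$$A=\frac{1-2\kappa}{\tau}I,\qquad B=-\frac{1-\kappa}{\tau}I .$$
The characteristic roots are the solutions of $s\tau+\kappa=(1-\kappa)(1-e^{-s\tau})$. There are none with $\re s\geq0$, since there $|1-e^{-s\tau}|\leq|s\tau|<|s\tau+\kappa|$. By Proposition \ref{prop:tri}, a separable functional exists. If the pair $A-\varepsilon I,\,B$ is diagonally Riccati stable, then putting $y=-x$ in the corresponding inequality \eqref{eq:ric} gives $\varepsilon>(2-3\kappa)/\tau$. As $\kappa$ can be arbitrarily small, the constant $2$ cannot be reduced.

\vspace{5mm}

We obtain a description of diagonal Riccati stability that refers to no matrix inequality and to no particular formula for the functional.

\begin{corollary}
\label{cor:int}
Let $\mathcal S$ be the set of pairs $(A,B)$ of real $n\times n$ matrices for which \eqref{eq:lin} has a separable functional for arbitrarily large delays; the functional may change with the delay. Then the diagonally Riccati stable pairs form exactly the interior of $\mathcal S$, and they are dense in $\mathcal S$.
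\end{corollary}
\textbf{Proof:} The diagonally Riccati stable pairs form an open subset of $\mathcal S$. Inequality \eqref{eq:ric} is preserved when a positive multiple of $I$ is subtracted from $A$. So if $(A,B)\in\mathcal S$, Theorem \ref{thm:two} shows that $A-\varepsilon I,\,B$ is diagonally Riccati stable for every $\varepsilon>0$. This proves density. If $(A,B)$ is an interior point of $\mathcal S$, apply the same observation to $(A+\varepsilon I,B)$ for small $\varepsilon>0$.

\vspace{5mm}

Passing to the interior is necessary. The pair $A=B=-I$ gives a stable system for every delay, and so lies in $\mathcal S$ by Proposition \ref{prop:tri}, but \eqref{eq:ric} fails at $y=-x$. Our next example shows that a long delay can rule out all separable functionals without moving any characteristic root.

\begin{example}
Let
$$A=-I,\qquad B=\frac34\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.$$
As $B^2=0$, the characteristic function is $(s+1)^2$ for every $\tau$. The Riccati inequality even has the non-diagonal solution $P=Q=(I+BB^T)^{-1}$. The symmetric part of $A+B$ is $\diag(-1/4,-7/4)$, so Proposition \ref{prop:small} provides a separable functional for small $\tau$. On the other hand, for $x=(1,-1)^T$, $y=(1,1)^T$ and any diagonal $Q$, we have $x^TQx=y^TQy$ and
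$$\Big(A-\frac2\tau I\Big)x+By=\Big(\frac12-\frac2\tau\Big)x .$$
By Theorem \ref{thm:two}, there is no separable functional for any $\tau\geq4$.
\end{example}

\section{Generalised Lotka--Volterra Systems}
\label{sec:LV}
We turn to the population model studied in \cite{AM},
\begin{equation}
\label{eq:GLV}
\dot x_j(t)=g_j(x_j(t))\Big(c_j+\sum_{l=1}^na_{jl}f_l(x_l(t))+\sum_{l=1}^nb_{jl}f_l(x_l(t-\tau))\Big),
\end{equation}
where $1\leq j\leq n$. Our arguments are local. We assume that \eqref{eq:GLV} has an equilibrium $\bar x$ with positive components, and that near $\bar x_j$ the function $g_j$ is continuous and positive and $f_j$ is continuous and strictly increasing. Separable functionals at $\bar x$ are defined by translating $\bar x$ to the origin, so each summand depends on the history of one species.

\begin{theorem}
\label{thm:LV}
Assume in addition that $f_j,g_j$ are $C^1$ near $\bar x_j$ and that $f_j'(\bar x_j)>0$ for all $j$. Put $D=\diag(f_j'(\bar x_j)g_j(\bar x_j))$. Then \eqref{eq:GLV} has a separable functional of finite order at $\bar x$ if and only if the pair $DA,DB$ satisfies the conditions of Theorem \ref{thm:main}. In that case it has one of order two, and the pair $A-\frac2\tau D^{-1},\,B$ is diagonally Riccati stable.
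\end{theorem}
\textbf{Proof:} Use the coordinates $f_j'(\bar x_j)(x_j-\bar x_j)$. This change preserves separability and order. It brings \eqref{eq:GLV} to the form \eqref{eq:non} with
$$F(x,y)=DAx+DBy+o(\|x\|+\|y\|).$$
In the rest of the proof, the $E_j$ are formed from the pair $DA,DB$.

Suppose that there is a separable functional of finite order. By Lemma \ref{lem:avg}, no non-zero $H\succeq0$ satisfies \eqref{eq:H}. The equilibrium is asymptotically stable, so the linearisation has no characteristic root with $\re s>0$, by the principle of linearised instability \cite[Chapter VII]{DIEK}. Suppose that $i\omega x=DAx+e^{-i\omega\tau}DBx$ for some real $\omega$ and some $x\neq0$. Let $w\in\mathbb C^{2n}$ have blocks $x$ and $e^{-i\omega\tau}x$. Then $E_jw=x_jv_\omega$, so $H=\re(ww^*)$ is a non-zero positive semi-definite solution of \eqref{eq:H}, which is impossible. Thus the linearisation is stable, and statement (ii) of Theorem \ref{thm:main} holds.

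Conversely, suppose that statement (iii) holds for $DA,DB$, and define $V_j$ by \eqref{eq:storage}. Inequality \eqref{eq:diss} also applies to the coordinates of a solution of the nonlinear system. With $x=\phi(0)$ and $y=\phi(-\tau)$, it gives
$$\dot V(\phi)\leq\sum_j\Big(\delta_j\big(F_j(x,y)-\alpha_jx_j-\beta_jy_j\big)^2-N_j[x_j,y_j]\Big).$$
By \eqref{eq:gain}, the right side is a negative definite quadratic form plus $o(\|x\|^2+\|y\|^2)$. Hence $V$ is a separable functional of order two on a small ball.

Finally, Theorem \ref{thm:two} gives diagonal $P,Q\succ0$ satisfying \eqref{eq:ric} for the pair $DA-\frac2\tau I,\,DB$. Then $PD$ and $Q$ satisfy it for the pair $A-\frac2\tau D^{-1},\,B$.

\vspace{5mm}

\textbf{Comment:} In the classical model, $f_j(x_j)=g_j(x_j)=x_j$ and $D=\diag(\bar x_j)$. For this model, Theorem 5.1 of \cite{AM} states that diagonal Riccati stability makes an interior equilibrium globally asymptotically stable in the positive orthant, whatever the delay. Suppose that \emph{local} stability at \emph{one} delay $\tau$ has been proved by a separable functional of finite order. Add the logistic term $\frac2\tau x_j(1-x_j/\bar x_j)$ to the $j$th equation, which leaves $\bar x$ an equilibrium. By Theorem \ref{thm:LV}, $\bar x$ is then \emph{globally} asymptotically stable for the modified model at \emph{every} delay.

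\vspace{5mm}

The functional constructed in \cite{AM} has the shape
\begin{equation}
\label{eq:shape}
V(\phi)=\sum_{j=1}^n\Big(R_j(\phi_j(0))+\int_{-\tau}^0S_j(\phi_j(s))\,ds\Big).
\end{equation}
For this shape the converse is exact. It needs no shift, no growth condition and no differentiability of $f_j$ or $g_j$.

\begin{theorem}
\label{thm:shape}
The pair $A,B$ is diagonally Riccati stable if and only if there are functions $R_j,S_j$, defined near $\bar x_j$, with the following properties.
\begin{enumerate}
\item $S_j$ is continuous, and $R_j$ is $C^1$ with a local minimum at $\bar x_j$.
\item The derivative of \eqref{eq:shape} along \eqref{eq:GLV} is negative for all $\phi$ sufficiently close to $\bar x$ with $\phi(0)\neq\bar x$.
\end{enumerate}
\end{theorem}
\textbf{Proof:} Put $\xi_j=f_j(\phi_j(0))-f_j(\bar x_j)$ and $\eta_j=f_j(\phi_j(-\tau))-f_j(\bar x_j)$. As $\phi$ ranges over a neighbourhood of $\bar x$, the vector $(\xi,\eta)$ ranges over a neighbourhood of the origin. Let $h_j$ and $k_j$ be the continuous functions obtained by expressing $R_j'g_j$ and $S_j$ in the coordinate $f_j(\cdot)-f_j(\bar x_j)$. Then
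\begin{equation}
\label{eq:dV}
\dot V=\sum_{j=1}^n\big(h_j(\xi_j)(A\xi+B\eta)_j+k_j(\xi_j)-k_j(\eta_j)\big).
\end{equation}
If \eqref{eq:ric} holds, we choose $R_j,S_j$ as in \cite{AM}, so that $h_j(s)=2p_{jj}s$ and $k_j(s)=q_{jj}s^2$. Both properties follow.

Conversely, assume the two properties. In \eqref{eq:dV}, take $\xi=\eta$ with $j$th entry $s$ and all other entries zero. This gives $(a_{jj}+b_{jj})sh_j(s)<0$ for small $s\neq0$. So $sh_j(s)$ has a fixed sign, and the sign is positive because $R_j$ has a local minimum at $\bar x_j$.

Suppose that $A,B$ is not diagonally Riccati stable, and take $H$ from Theorem \ref{thm:AM}. Define $X_j,Y_j,U_j$ and $\theta$ as in the proof of Lemma \ref{lem:avg}. The conditions on $H$ say that $\|X_j\|=\|Y_j\|$, that $\langle X_j,U_j\rangle\geq0$, and that some $X_j$ is non-zero. We may therefore write $U_j=\lambda_jX_j+W_j$, with $\lambda_j\geq0$ and $W_j$ orthogonal to $X_j$.

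Substitute $\xi=rX(\theta)$ and $\eta=rY(\theta)$ in \eqref{eq:dV}, with $r>0$ small, and take expectations. The terms in $k_j$ cancel, because $\xi_j$ and $\eta_j$ have the same distribution. If $W_j\neq0$, reflecting $\theta$ in the hyperplane orthogonal to $W_j$ fixes $\xi_j$ and reverses the sign of $\langle\theta,W_j\rangle$. Hence $\E\,h_j(\xi_j)\langle\theta,W_j\rangle=0$ for all $j$, and
$$\E\dot V=\sum_{j=1}^n\lambda_j\,\E\,\xi_jh_j(\xi_j)\geq0 .$$
However, $\xi\neq0$ almost surely, so the second property gives $\E\dot V<0$. This contradiction finishes the proof.

\section{Concluding Remarks}
For the linear system \eqref{eq:lin}, we have characterised the existence of a separable functional at each delay. Non-quadratic summands give no advantage over quadratic ones. Knowledge of the delay does help, but it extends the range of the diagonal Riccati inequality by at most $2/\tau$ on the diagonal of $A$, and this bound is sharp.

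Two limits of the results should be noted. First, we require the functional to decrease from all small continuous initial functions. Functionals that involve derivatives of the history, or that decrease only on histories generated by the equation, are not covered. Second, we do not know whether the finite order hypothesis is needed for the Riccati conclusion of Theorem \ref{thm:LV} if an arbitrarily small further shift is allowed.

\end{document}
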